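# The Critical Training Radius of Discount Annealing

Claude

*Autonomous unpublished manuscript*

## Abstract

Discount annealing stabilizes an unknown smooth system by running policy gradients on a sequence of damped problems, with initial states drawn from a small sphere. We determine how large this sphere can be. Let $J$ be the optimal LQR cost of the linearization and $d$ the state dimension, and suppose that the Jacobian at every point $z$ is within $\beta\|z\|$ of the Jacobian at the origin. For $4\le d\le\sqrt J$, the worst-case threshold is $\sqrt d/(\beta J^{5/4})$, up to constants.

Below this radius, annealing from a small initial discount returns a controller of cost $O(J)$ that stabilizes a ball of radius $\Omega(1/(\beta J))$. Above it, we construct a system that the LQR controller stabilizes globally, but on which annealing with accurately solved stages returns a controller of cost $\Omega(J^{3/2})$. The lower bound covers every descent method if the discount moves in steps of at most $J^{-1/2}$. If $d\gtrsim\log J$, it covers exact policy gradients under every admissible schedule. The upper bound rests on a gradient domination inequality for LQR whose constants do not depend on the system.

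## 1 Introduction

Policy gradient methods need a controller of finite cost to start from. Perdomo, Umenberger and Simchowitz (2021) obtain one by *discount annealing*: damp the dynamics until the zero controller is stable, optimize, reduce the damping, and repeat. On a nonlinear system the procedure has one more parameter, the radius $r$ of the sphere from which rollouts start. We call it the *training radius*.

Their theory and experiments suggest different choices of $r$. The theory takes $r$ to be an unspecified inverse polynomial, and the proof needs it below the inverse seventh power of the LQR cost. In their cart-pole experiments, increasing $r$ enlarges the region of attraction, and training succeeds almost up to the radius that the LQR controller itself stabilizes. Can the guarantee be extended that far?

We show that it cannot, and we locate the radius at which it breaks down.

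### 1.1 Contributions

For the informal statements, let $J$ be the optimal cost of the linearization, let $4\le d\le\sqrt J$, and suppose that the smoothness bound holds globally with constant $\beta$.

**Theorem 2 (informal).** *If $r\lesssim\sqrt d/(\beta J^{5/4})$ and the initial discount is small, annealing returns a controller of cost $O(J)$ that is exponentially stabilizing on a ball of radius $\Omega(1/(\beta J))$.*

The region of attraction previously guaranteed had radius of order $1/(\beta J^2)$. Our main result shows that the exponent $5/4$ and the factor $\sqrt d$ are both optimal.

**Theorem 3 (informal).** *If $r\gtrsim\sqrt d/(\beta J^{5/4})$, there is a smooth system on which annealing with accurately solved stages returns a controller of cost $\Omega(J^{3/2})$. This holds for all descent methods when the discount increments are at most $J^{-1/2}$. When $d\gtrsim\log J$, it also holds for exact policy gradients with the original discount search.*

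A constant-factor change in $r$ can therefore multiply the cost by $\sqrt J$. The returned controller is still locally stabilizing, but on a variant of the example its region of attraction has radius only $O(r)$ (Proposition 4.1).

The exponent comes from an inequality for linear systems (Theorem 1). In a suitable norm, the nonlinearity perturbs the gradient by about $\beta rJ^{3/2}/\sqrt d$. We prove that a gradient of size $\Gamma\ge1$ in this norm allows an excess cost of only $O(\Gamma^4)$. Setting $\Gamma=J^{1/4}$ gives the threshold.

### 1.2 Related work

**Discount methods.** Lamperski (2020) combined damping with policy iteration, and Perdomo et al. (2021) gave finite-time guarantees for policy gradients. Zhao, Fu and You (2022) introduced an explicit discount update whose relative size is about the inverse of the current cost. Our count of stages uses their idea. Later work treats unstable subspaces (Toso et al., 2025), output feedback (Zhang et al., 2026) and domain randomization (Nguyen-Le and Matni, 2026). We know of no earlier sharp bound on the training radius.

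**Nearly linear systems.** Qu et al. (2020) and Han et al. (2023) prove local strong convexity near the LQR controller when the nonlinearity is polynomially small. Qu et al. also exhibit spurious local minima, avoid them with a warm start, and ask for tighter thresholds. In our example, the warm starts supplied by annealing lead into the trap.

**The LQR landscape.** The gradient domination inequality of Fazel et al. (2018) has a system-dependent constant, as does the global continuous-time estimate of Cui et al. (2024). We use the cost-difference identity of Fazel et al. and the closed-loop responses of system level synthesis (Anderson et al., 2019). The barrier in our example is a pole–zero cancellation. Such cancellations are known to disconnect spaces of transfer functions (Brockett, 1976), and they also shape the LQG landscape (Tang et al., 2021).

### 1.3 Background on discount annealing

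We consider states $x_t\in\mathbb R^d$, inputs $u_t=Kx_t$, and damped dynamics $x_{t+1}=\sqrt\gamma\,G(z_t)$, where $z_t=(x_t,u_t)$. The letters $c,C$ denote positive absolute constants. For sequences of vectors or matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the $\ell_2$ norm and inner product over all entries, and $S$ is the unit delay.

Up to the choice of norm, the following is the smoothness assumption of Perdomo et al.

**Assumption 1.** $G$ is $C^1$, $G(0)=0$, the pair $[A\ B]=\nabla G(0)$ is stabilizable, and $\|\nabla G(z)-\nabla G(0)\|_{\rm op}\le\beta\|z\|$ whenever $\|z\|\le r_{\rm nl}$.

As in their algorithm, the cost matrices are identities. For $x_0$ uniform on the sphere of radius $r$, define
$$J_{\rm nl}(K\mid\gamma)=\frac d{r^2}\,\mathbb E\|z\|^2,\qquad J_{\rm lin}(K\mid\gamma)=\|\Phi\|^2,\qquad \Phi_t=\begin{bmatrix}I\\K\end{bmatrix}\big(\sqrt\gamma(A+BK)\big)^t .$$
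The LQR controller $K_\star$ minimizes $J_{\rm lin}(\cdot\mid1)$, with value ${\rm tr}[P_\star]$.

**Definition 1.1.** A *run* with tolerance $\varepsilon\le1/10$ consists of discounts $\gamma_0<\gamma_1<\dots\le1$, with $0<\gamma_0<\rho(A)^{-2}$, and gains $K_0=0,K_1,\dots$ such that:

- **(R1)** A continuous path joins $K_t$ to $K_{t+1}$, and along it $J_{\rm nl}(\cdot\mid\gamma_t)\le J_{\rm nl}(K_t\mid\gamma_t)+1$.
- **(R2)** $\|\nabla J_{\rm nl}(K_{t+1}\mid\gamma_t)\|_{\rm F}\le\varepsilon$.
- **(R3)** $J_{\rm nl}(K_{t+1}\mid\gamma_{t+1})\le8J_{\rm nl}(K_{t+1}\mid\gamma_t)$.

When $\gamma_t=1$, the run returns $\widehat K=K_{t+1}$. A schedule satisfying (R3) is *admissible*. The *original schedule* also requires the ratio in (R3) to be at least $2.5$, unless $\gamma_{t+1}=1$. A run is *exact* if its paths come from gradient flow, or from exact gradient descent with step size at most the inverse of the Hessian norm along the step.

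Perdomo et al. state their stopping rule as a bound on the suboptimality of the unknown function $J_{\rm lin}$. We use (R2) because it makes sense at every radius.

## 2 Gradient Domination for Linear Dynamical Systems

Let $\dot\Phi_\Delta$ be the derivative of $\Phi$ with respect to $K$ in the direction $\Delta$. We measure the gradient against the change it causes in the closed-loop response:
$$\Gamma(K\mid\gamma)=\sup_{\Delta\ne0}\frac{|\langle\Phi,\dot\Phi_\Delta\rangle|}{\|\dot\Phi_\Delta\|}.$$
The time-zero term gives $\|\dot\Phi_\Delta\|\ge\|\Delta\|_{\rm F}$, so $\Gamma\le\frac12\|\nabla J_{\rm lin}\|_{\rm F}$.

**Theorem 1 (Linear Systems).** *For every $A,B,\gamma$ and every $K$ of finite cost,*
$$\Big(J_{\rm lin}(K\mid\gamma)-\min_{K'}J_{\rm lin}(K'\mid\gamma)\Big)^{1/2}\le\Gamma+6\Gamma^2 .$$

*Proof.* Absorb $\sqrt\gamma$ into $A$ and $B$. Put $A_K=A+BK$ and $X_t=A_K^t$, and define
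$$\Sigma=\sum_tX_tX_t^\top,\qquad P=\sum_t\Phi_t^\top\Phi_t,\qquad H=I+B^\top PB,\qquad E=K+B^\top PA_K.$$
Let $e=\|H^{-1/2}E\|_{\rm F}$.

For a square-summable matrix sequence $V$, let $Z=\mathcal LV$ solve $Z_0=0$ and $Z_{t+1}=A_KZ_t+BV_t$. Set $\mathcal GV=(Z,KZ+V)$ and $\|V\|_H^2=\langle V,HV\rangle$. Then $\dot\Phi_\Delta=\mathcal G(\Delta X)$. For all $x,v$,
$$\|x\|^2+\|Kx+v\|^2+(A_Kx+Bv)^\top P(A_Kx+Bv)-x^\top Px=v^\top Hv+2v^\top Ex .$$
Summing along $(Z,V)$ and along $(X+Z,V)$ gives
$$\|\mathcal GV\|^2=\|V\|_H^2+2\langle V,E\mathcal LV\rangle,\qquad\langle\Phi,\mathcal GV\rangle=\langle EX,V\rangle. \tag{2.1}$$
Since $\|\mathcal LV\|\le\|\mathcal GV\|$, the first identity implies
$$\|V\|_H\le(1+2e)\|\mathcal GV\|. \tag{2.2}$$

*Step 1: $e\le2\Gamma$.* For $|\omega|=1$, let $T=\Sigma^{-1}(I-\omega A_K)^{-1}$. The equation $\Sigma-A_K\Sigma A_K^\top=I$ rearranges to $TT^*=T+T^*-\Sigma^{-1}$. Hence $\|T\|_{\rm op}\le2$.

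Take $\Delta=H^{-1}E\Sigma^{-1}$. By (2.1), $\langle\Phi,\dot\Phi_\Delta\rangle=e^2$, and the image under $\mathcal G$ of the impulse $H^{-1}E$ has norm $e$. The Fourier transform of $\dot\Phi_\Delta$ is the transform of this image multiplied on the right by $T$. Thus $\|\dot\Phi_\Delta\|\le2e$, which proves the claim.

*Step 2: projecting the optimal perturbation.* Let $\mathcal E$ be the excess cost, and let $V$ minimize $\|\Phi+\mathcal GV\|$. The LQR controller is optimal among all input sequences, so orthogonality gives
$$\mathcal E=\|\mathcal GV\|^2=-\langle EX,V\rangle .$$
Let $\Delta=(\sum_tV_tX_t^\top)\Sigma^{-1}$ and $U=V-\Delta X$. Then $\sum_tU_tX_t^\top=0$. It follows that $\|\Delta X\|_H\le\|V\|_H$ and $\mathcal E=-\langle\Phi,\dot\Phi_\Delta\rangle$.

The matrix $\Xi=\sum_t(\mathcal LU)_tX_t^\top$ satisfies $\Xi=A_K\Xi A_K^\top$, so it vanishes. By (2.1) and (2.2),
$$\|\dot\Phi_\Delta\|^2=\|\Delta X\|_H^2+2\langle\Delta X,E\mathcal LV\rangle\le(1+2e)(1+4e)\,\mathcal E\le(1+3e)^2\mathcal E .$$
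Therefore $\mathcal E\le\Gamma(1+3e)\sqrt{\mathcal E}$, and Step 1 finishes the proof. ∎

## 3 Nonlinear Systems Below the Critical Radius

The norm that defines $\Gamma$ is also the right one for comparing nonlinear and linear gradients. The following lemma is proved in Appendix A.

**Lemma 3.1.** *Let Assumption 1 hold, let $m\ge1$, and let $r\le r_m:=\min\{1/(100\beta m),\,r_{\rm nl}/(2\sqrt m)\}$. For every $(K,\gamma)$:*

*a) If $J_{\rm lin}\le m$, then $0.98J_{\rm lin}\le J_{\rm nl}\le1.03J_{\rm lin}$. Moreover, $\|x_t\|^2\le2m(1-\frac1{2m})^t\|x_0\|^2$ whenever $\|x_0\|\le r_m$.*

*b) If $J_{\rm lin}\le m$, then $|\langle\nabla J_{\rm nl}-\nabla J_{\rm lin},\Delta\rangle|\le40\beta r\,m^{3/2}d^{-1/2}\|\dot\Phi_\Delta\|$ for all $\Delta$.*

*c) If $J_{\rm lin}>m$, then $J_{\rm nl}\ge0.98m$.*

**Theorem 2 (Upper Bound).** *Let Assumption 1 hold, let $M=\max\{{\rm tr}[P_\star],J_{\rm lin}(0\mid\gamma_0)\}$, and suppose that*
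$$r\le c\,\min\Big\{\frac{\sqrt d}{\beta M^{5/4}},\ \frac1{\beta M},\ \frac{r_{\rm nl}}{\sqrt M}\Big\}. \tag{3.1}$$

*a) Every run has $J_{\rm lin}(K_{t+1}\mid\gamma_t)\le2M$ for all $t$. The excess over the optimum at $\gamma_t$ is at most $C(\delta^2+\delta^4)$, where $\delta=\varepsilon+\beta rM^{3/2}/\sqrt d$.*

*b) Under $\widehat K$, the undamped system satisfies $\|x_t\|\le2\sqrt M e^{-t/(8M)}\|x_0\|$ whenever $\|x_0\|\le c\min\{1/(\beta M),r_{\rm nl}/\sqrt M\}$.*

*c) The original schedule uses at most $2+5M\log(1/\gamma_0)$ stages.*

*d) Suppose that $\nabla G$ is also $L$-Lipschitz on $\{\|z\|\le r_{\rm nl}\}$. Then gradient descent with gradient errors at most $\varepsilon/4$ achieves (R1) and (R2) in ${\rm poly}(M,\|B\|_{\rm op},Lr,1/\varepsilon)$ steps per stage.*

*Proof.* Take $c$ small enough that $r\le r_{40M}$.

For a), suppose that $J_{\rm nl}(K_t\mid\gamma_t)\le17M$, as holds at $t=0$. By (R1) and Lemma 3.1c, $J_{\rm lin}(K_{t+1}\mid\gamma_t)\le20M$. By (R2) and Lemma 3.1b,
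$$\Gamma(K_{t+1}\mid\gamma_t)\le\varepsilon/2+C\beta rM^{3/2}/\sqrt d\le M^{1/4}/4 .$$
Theorem 1 bounds the excess cost by $C(\delta^2+\delta^4)$, and also by $M$. The optimum at $\gamma_t$ is at most ${\rm tr}[P_\star]$, so the cost is at most $2M$. Lemma 3.1a and (R3) restore the hypothesis at $t+1$.

Part b) is Lemma 3.1a with $m=2M$.

For c), write $K=K_{t+1}$, $A_K=A+BK$ and $Q_K=I+K^\top K$. Let $P=Q_K+\gamma_tA_K^\top PA_K$, so that $P\preceq2MI$. If $\gamma'\le(1+\frac1{4M})\gamma_t$, then
$$Q_K+\gamma'A_K^\top(2P)A_K\preceq2P-Q_K+\tfrac1{2M}P\preceq2P .$$
Thus $J_{\rm lin}$ at most doubles, and $J_{\rm nl}$ grows by a factor below $2.5$. Every update but the last therefore multiplies the discount by more than $1+\frac1{4M}$.

Part d) is proved in Appendix A. ∎

When $d\le\sqrt M$ and $r_{\rm nl}=\infty$, the first term in (3.1) is the smallest. The second term cannot be improved either: the uncontrolled system $x^+=(1-1/M)x+\beta x^2/2$ has linearized cost at most $M$ and diverges from every $x_0>2/(\beta M)$.

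## 4 Nonlinear Systems Above the Critical Radius

**Theorem 3 (Lower Bound).** *Let $J\ge C$, $4\le d\le\sqrt J$ and $\beta r\ge C\sqrt d\,J^{-5/4}$. There is a $C^\infty$ system with $d$ states that satisfies Assumption 1 with $r_{\rm nl}=\infty$ and has the following properties.*

*First, $J\le{\rm tr}[P_\star]\le5J$, and $K_\star$ is globally exponentially stabilizing with $J_{\rm nl}(K_\star\mid1)\le6J$. For every $\gamma_0\le0.9\rho(A)^{-2}$ we have $M\le CJ$. For runs with such a $\gamma_0$ and with tolerance $\varepsilon\le J^{-C}$:*

*a) If $\gamma_{t+1}-\gamma_t\le J^{-1/2}$ for all $t$, then any returned controller satisfies*
$$\min\{J_{\rm lin}(\widehat K\mid1),\,J_{\rm nl}(\widehat K\mid1)\}\ge cJ^{3/2}. \tag{4.1}$$

*b) If $d\ge C\log J$, the system can instead be chosen so that (4.1) holds for every exact run, whatever its admissible schedule.*

Part a) covers rules that raise $\gamma$ by a relative amount of order the inverse of the current cost, because the cost in the example is at least $\gamma J$. Part b) covers the original schedule.

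**The construction.** Replacing $G(z)$ by $G(\sigma z)/\sigma$ and $r$ by $r/\sigma$ preserves both $J_{\rm nl}$ and $\beta r$. We may therefore take $r=\sqrt d$. With $N=\sqrt J$, we need a system whose smoothness constant is $O(N^{-5/2})$.

It has inputs $(u,v)$, states $(y,w,p,\bar p)$, and $d-4$ idle states that are mapped to zero:
$$\begin{aligned}
y^+&=(1+\zeta)y+\tfrac1N\big(u-\theta\,\chi(\bar p/N)\,v\big), &\qquad p^+&=0,\\
w^+&=q_1w+\nu(Ny+u), & \bar p^+&=Np .
\end{aligned} \tag{4.2}$$
Here $q_1=(1-\sqrt{17})/4$, $\nu$ is a small constant, $\theta\asymp N^{-1/2}$ and $1-\zeta\asymp1/N$. The cutoff $\chi$ vanishes on $[-1,1]$, so the nonlinearity acts only at time $1$.

The input $v$ has no effect on the linearization. In the nonlinear system, a pulse in $v$ at time $1$ slightly reduces the cost. A static controller can produce this pulse cheaply only if $y$ excites $w$, that is, only if the coefficient $a$ of $Ny$ in $Ny+u$ is nonzero.

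The LQR value of $a$ changes sign near $\gamma=1/2$. Following it would mean giving up the pulse at $a=0$, so local search stays at $a>0$. On that side the closed loop retains an eigenvalue above $\zeta$. Appendix B shows that the barrier persists all the way to $\gamma=1$.

The trapped controller also has very large gains, which makes it fragile.

**Proposition 4.1.** *Fix $\vartheta\in(0,1]$, and let $J$ be large in terms of $\vartheta$. For either system $G$ of Theorem 3, there is a system $\widetilde G$ with the same Jacobian at the origin, satisfying Assumption 1 with the same $\beta$ and $r_{\rm nl}=\infty$, such that for every run covered by that theorem:*

*a) The controller $\widehat K$ makes $\widetilde G$ diverge from a state of norm at most $C\vartheta r$.*

*b) At every $(K,\gamma)$ on the paths of the run, the rollouts of $G$ and $\widetilde G$ differ with probability at most $2e^{-\vartheta^2d/2}$. If $\vartheta=1$, the run is also a run on $\widetilde G$.*

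At the threshold and with $\vartheta=1$, annealing on $\widetilde G$ returns a controller whose region of attraction has radius $O(r)$. By Lemma 3.1, $K_\star$ achieves radius $\Omega(J^{1/4}d^{-1/2}r)$. For a small constant $\vartheta$, the controller $\widehat K$ fails to stabilize $\widetilde G$ even on the training ball, while a rollout reveals the change of system with probability only $O(e^{-cd})$.

## 5 Discussion

In fixed dimension $d\ge4$, the radius that LQR is guaranteed to stabilize scales as $J^{-1}$. The radius at which every run of annealing finds a controller of comparable cost scales as $J^{-5/4}$. The benefit of larger training radii on the cart-pole therefore does not follow from Assumption 1 alone.

The lower bound has three limitations. It concerns local search with accurately solved stages, and is not an information-theoretic bound. For the original schedule it needs exact gradients and dimension $\Omega(\log J)$. Finally, the example has $\|A\|_{\rm op}\asymp\sqrt J$, and although it satisfies Assumption 1 globally, its Jacobian is not globally $\beta$-Lipschitz. We do not know whether bounding $\|A\|_{\rm op}$ or higher derivatives changes the exponent.

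## References

- J. Anderson, J. Doyle, S. Low, N. Matni. System level synthesis. *Annual Reviews in Control*, 2019.
- R. Brockett. Some geometric questions in the theory of linear systems. *IEEE Transactions on Automatic Control*, 1976.
- L. Cui, Z.-P. Jiang, E. Sontag. Small-disturbance input-to-state stability of perturbed gradient flows: applications to LQR problem. *Systems & Control Letters*, 2024.
- M. Fazel, R. Ge, S. Kakade, M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. arXiv:1801.05039, 2018.
- Y. Han, M. Razaviyayn, R. Xu. Policy gradient converges to the globally optimal policy for nearly linear-quadratic regulators. arXiv:2303.08431, 2023.
- A. Lamperski. Computing stabilizing linear controllers via policy iteration. *IEEE CDC*, 2020.
- A. Nguyen-Le, N. Matni. On globally optimal stochastic policy gradient methods for domain randomized LQR synthesis. arXiv:2603.14197, 2026.
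- J. Perdomo, J. Umenberger, M. Simchowitz. Stabilizing dynamical systems via policy gradient methods. arXiv:2110.06418, 2021.
- G. Qu, C. Yu, S. Low, A. Wierman. Combining model-based and model-free methods for nonlinear control: a provably convergent policy gradient approach. arXiv:2006.07476, 2020.
- Y. Tang, Y. Zheng, N. Li. Analysis of the optimization landscape of linear quadratic Gaussian (LQG) control. *L4DC*, 2021.
- L. Toso, L. Ye, J. Anderson. Learning stabilizing policies via an unstable subspace representation. arXiv:2505.01348, 2025.
- A. Zhang, M. Chi, X. Wang, L. Ye. Model-free output feedback stabilization via policy gradient methods. arXiv:2601.19284, 2026.
- F. Zhao, X. Fu, K. You. Convergence and sample complexity of policy gradient methods for stabilizing linear systems. arXiv:2205.14335, 2022.

## A Deferred Proofs for the Upper Bound

Let $f(z)=G(z)-[A\ B]z$, so that $\|f(z)\|\le\frac\beta2\|z\|^2$ for $\|z\|\le r_{\rm nl}$. Every rollout satisfies
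$$z=\Phi x_0+\sqrt\gamma\sum_{t\ge0}S^{t+1}\Phi f(z_t). \tag{A.1}$$

### A.1 Comparing costs and gradients: Proof of Lemma 3.1

**a)** Let $n=\|\Phi x_0\|$, so that $\beta\sqrt m\,n\le0.01$ and $n\le r_{\rm nl}/2$. By (A.1), the norms $n_T$ of $(z_0,\dots,z_T)$ obey $n_T\le n+\frac\beta2\sqrt m\,n_{T-1}^2$. Induction gives $n_T\le1.01n$, and hence
$$\|z-\Phi x_0\|\le\beta\sqrt m\,n^2\le0.01n .$$
This proves the cost comparison.

Applying (A.1) from time $t$, the tail $V_t=\sum_{j\ge t}\|z_j\|^2$ satisfies $\sqrt{V_t}\le\sqrt m\|x_t\|+0.01\sqrt{V_t}$. Thus $V_t\le2m\|x_t\|^2$ and $V_{t+1}\le(1-\frac1{2m})V_t$, which gives the decay.

**b)** The map $z\mapsto(f(z_t))_t$ is $C^1$ from the open $r_{\rm nl}$-ball of $\ell_2$ to $\ell_1$, with derivative of norm at most $\beta\|z\|$. The implicit function theorem applies to (A.1) and gives
$$\dot z=\dot\Phi x_0+\sqrt\gamma\sum_tS^{t+1}\big(\dot\Phi f(z_t)+\Phi\nabla f(z_t)\dot z_t\big). \tag{A.2}$$
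Absorbing the last term, we get $\|\dot z-\dot\Phi x_0\|\le2\beta(n^2\|\dot\Phi\|+\sqrt m\,n\|\dot\Phi x_0\|)$. Therefore
$$|\langle z,\dot z\rangle-\langle\Phi x_0,\dot\Phi x_0\rangle|\le4\beta\big(n^3\|\dot\Phi\|+\sqrt m\,n^2\|\dot\Phi x_0\|\big).$$
On the sphere, $\mathbb En^4\le3(mr^2/d)^2$ and $\mathbb E\|\dot\Phi x_0\|^2=r^2\|\dot\Phi\|^2/d$. Take expectations, apply Hölder's inequality, and multiply by $2d/r^2$.

**c)** Let $T$ be the first time at which the truncation $\Phi^T=(\Phi_0,\dots,\Phi_T)$ has $\|\Phi^T\|^2>m$. Up to time $T$, the sum in (A.1) involves only $\Phi^{T-1}$. So if $n_T\le r\sqrt m$, then $\|\Phi^Tx_0\|\le1.01n_T$. In all cases,
$$1.01\,n_T\ge\min\{\|\Phi^Tx_0\|,\,r\sqrt m\}\ge\sqrt m\,\|\Phi^Tx_0\|/\|\Phi^T\| .$$
Square and take expectations. ∎

### A.2 Convergence of policy gradients: Proof of Theorem 2d

On $\{J_{\rm lin}\le m\}$, the decay in Lemma 3.1a, applied to the linearization, gives $\sum_t\|\Phi_t\|_{\rm op}\le{\rm poly}(m)$. The first two derivatives of $\Phi$ are sums of convolutions of $\Phi$, $B$ and the directions. They are therefore bounded by ${\rm poly}(m,\|B\|_{\rm op})$.

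In particular, $J_{\rm lin}\le40M$ on a ball of inverse polynomial radius around any gain with $J_{\rm lin}\le20M$. Subtracting (A.2) at two gains in this ball, and absorbing as before, shows that $\nabla J_{\rm nl}$ is ${\rm poly}(M,\|B\|_{\rm op},Lr)$-Lipschitz there.

Stop when the inexact gradient has norm at most $3\varepsilon/4$, which ensures (R2). Until then, each step with a suitable inverse polynomial step size decreases $J_{\rm nl}$ monotonically, by at least $\varepsilon^2/{\rm poly}$. Lemma 3.1c keeps every iterate in $\{J_{\rm lin}\le20M\}$. The initial cost is at most $17M$, so the bound follows. ∎

## B Deferred Proofs for the Lower Bound

### B.1 Parameters and an exact formula for the cost

We choose a small $\eta$, then $\iota$ small in terms of $\eta$, and then $N$ large in terms of both. We write $o(1)$ for a quantity that these choices make arbitrarily small, uniformly in $d$, $\gamma$ and the gain. Until $\eta$ and $\iota$ are fixed at the end of Section B.4, the constants $c,C$ do not depend on them. Set
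$$\nu=\eta^2,\qquad\zeta=1-\frac1{\iota^2N},\qquad\gamma_\times=\frac1{\zeta(1+\zeta)},\qquad\mu(\gamma)=\sqrt\gamma\,\mathbb E\big[y_0^2\chi(\sqrt\gamma p_0)\big].$$

Let $\chi$ be smooth, even, and nondecreasing on $[0,\infty)$, with $|\chi'|\le2$. It vanishes exactly on $[-L_0,L_0]$ and equals $1$ beyond $L_0+1$. We choose $L_0\ge1$ so that
$$\mu(\tfrac12-2\eta)\le\nu^2\mu(\tfrac12-\eta),\qquad\mu(\tfrac12-\eta)\ge c_\eta>0,$$
with $c_\eta$ independent of $d$. For Gaussian $(y_0,p_0)$, the ratio of the two values tends to zero as $L_0\to\infty$. One value of $L_0$ therefore works for all large $d$. For the finitely many remaining $d$, take $L_0=\sqrt{(1/2-2\eta)d}$.

Now set $\theta=1/(\nu\sqrt N\mu(\frac12-\eta))$ and $\theta_1=\theta\mu(\gamma)$. Then
$$\theta_1\le\frac\nu{\sqrt N}\ \text{ for }\gamma\le\tfrac12-2\eta,\qquad\theta_1\ge\frac1{\nu\sqrt N}\ \text{ for }\gamma\ge\tfrac12-\eta. \tag{B.1}$$

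Since $\chi(x)\le|x|$, Assumption 1 holds globally with constant $3\theta/N^2=O_\eta(N^{-5/2})$. The nonlinear term is at most $\theta|v|/N$ and vanishes from time $2$ onward. Hence $K_\star$ is globally exponentially stabilizing. Also $\rho(A)=1+\zeta$, and $J_{\rm lin}(0\mid\gamma_0)=J_{\rm nl}(0\mid\gamma_0)\le CN^2$.

Call the columns of $K$ acting on $(y,w)$ the *main gain*, and denote the other columns by $K'$. Let $\phi_1=\Phi e_y/N$ and $\phi_2=\Phi e_w/N$, and let $v_{i,1}$ be the $v$-component of $\phi_i$ at time $1$. On the training sphere the nonlinearity acts only at time $1$, so
$$z=\Phi x_0-\tfrac{\sqrt\gamma\,\theta}N\,\chi(\sqrt\gamma p_0)\,v_1\,S^2\Phi e_y . \tag{B.2}$$
Cross terms between coordinates of $x_0$ vanish by sign symmetry. This gives
$$\begin{aligned}
J_{\rm nl}&=N^2F+\gamma N^2+(d-2)+\mathcal Q,\\
F&=\sum_{i=1}^2\Big(\|\phi_i\|^2-2\theta_1v_{i,1}\langle\phi_i,S^2\phi_1\rangle+\theta_2v_{i,1}^2\|\phi_1\|^2\Big),
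\end{aligned} \tag{B.3}$$
where $\theta_2\in[0,\theta^2]$ does not depend on $K$. Each summand of $F$ is nonnegative and depends only on the main gain and $\gamma$. The term $\mathcal Q$ is a quadratic form in $K'$ with $\mathcal Q\ge\|K'\|_{\rm F}^2$. Restricting the expectation to $|p_0|\le1$ shows that
$$J_{\rm lin}\le CJ_{\rm nl}. \tag{B.4}$$

**The columns $K'$ are negligible.** By homogeneity of $\mathcal Q$, (R2) forces $\|K'\|_{\rm F}\le\varepsilon$. All costs in the inductions below are at most $N^4$. By (B.4) and Section A.2, the coefficients of $\mathcal Q$ and their derivatives in the main gain are then polynomially bounded in $N$.

Consequently, if the exponent in $\varepsilon\le J^{-C}$ is large enough, $\|\nabla F\|_{\rm F}$ is below any prescribed power of $1/N$ at the end of each stage. Moreover, $\mathcal Q\le1$ both before and after the discount update.

### B.2 The early stages follow the LQR solution

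Write $Y=Ny$, and parametrize the $u$-row of the main gain by $Y+u=aY+k_0w$. Put
$$\lambda=\sqrt\gamma\,\zeta,\qquad\bar q=\sqrt\gamma\,q_1,\qquad q=\bar q+\sqrt\gamma\,\nu k_0 .$$
From now on, the sequences $u$ and $v$ denote the components of $\phi_1$, which starts from $(Y,w)=(1,0)$.

For $\gamma\ge0.45$, let $\lambda_\circ=1/(\sqrt\gamma(1+\zeta))<1$. Consider the gain with $k_0=0$, $v=0$ and $a=a^\circ:=\zeta(\gamma_\times/\gamma-1)$. It has $u^\circ_t=(a^\circ-1)\lambda_\circ^t$ and
$$\|\phi_1\|^2+\|\phi_2\|^2=\|u^\circ\|^2+O(\nu^2),\qquad\|u^\circ\|^2=(1+\zeta)^2-1/\gamma\le3 .$$
Taking $\gamma=1$ gives $N^2\le{\rm tr}[P_\star]\le5N^2$. Then (B.3) gives $J_{\rm nl}(K_\star\mid1)\le6N^2$.

Every stabilizing main gain satisfies $\sum_t\lambda_\circ^tu_t=-(1+\zeta)$, by summing the recursion for $Y$. Therefore
$$\|u\|^2=\|u^\circ\|^2+\|u-u^\circ\|^2. \tag{B.5}$$

**Lemma B.1.** *Every stage with $\gamma_t\le\frac12-2\eta$ ends with $J_{\rm nl}\le6N^2$. If also $\gamma_t\ge\frac12-3\eta$, it ends with $a\asymp\eta$, $q=\bar q+O(\eta)$ and $\|v\|=O(\eta^2)$.*

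*Proof.* Suppose that the stage starts with cost $O(N^2)$. By (R1) and (B.4), it ends with $\|\phi_i\|=O(1)$. The terms of $F$ containing $\theta_1,\theta_2$ are bounded cubic and quartic forms in $(\phi_1,\phi_2)$. Their derivative is therefore at most $C(\theta_1+\theta^2)\|(\dot\phi_1,\dot\phi_2)\|$.

The linear $(y,w)$-subsystem has response $N(\phi_1,\phi_2)$. By (B.1), it satisfies
$$\Gamma\le1+CN(\theta_1+\theta^2)\le C\nu\sqrt N .$$
Theorem 1 bounds its excess cost by $C\nu^4N^2$. So the stage ends with $J_{\rm nl}\le6N^2$, and by (R3) the next one starts below $48N^2$. This proves the first claim by induction.

For the second, compare with the gain above and use (B.5). This gives $\|u-u^\circ\|^2+\|v\|^2=O(\nu^2)$. Now use $\nu=\eta^2$, $a^\circ\asymp\eta$, and
$$u_0=a-1,\qquad u_1=(a-1)(\lambda+\sqrt\gamma a)+a(q-\bar q).\qquad∎$$

### B.3 A normal form near the cancellation

In this section and the next, $\gamma\in[\frac12-3\eta,1]$, $q\in I:=[-0.8,-0.5]$ and $a>0$. Put
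$$\tau=\frac1{1-\lambda^2},\qquad g=\tau\Big(\frac\gamma{\gamma_\times}-1\Big),\qquad s=\frac1{\nu aN},\qquad W=\frac w{\nu a}.$$
In the coordinates $(Y,W)$, the linear closed loop is
$$\begin{bmatrix}\lambda+\sqrt\gamma a&a(q-\bar q)\\ \sqrt\gamma&q\end{bmatrix},$$
and $\phi_1,\phi_2$ start from $(1,0)$ and $(0,s)$. Let $\lambda_+$ and $\lambda_-$ be the eigenvalues near $\lambda$ and $q$.

**The input $u$.** Along $\phi_1$, the generating functions of $e=Y+u$ and of $u$ are
$$e(\omega)=\frac{a(1-\bar q\omega)}{(1-\lambda\omega)(1-q\omega)-\sqrt\gamma\,a\,\omega(1-\bar q\omega)},\qquad u(\omega)=-\frac1{1-\lambda\omega}+\Lambda(\omega)e(\omega),$$
where $\Lambda(\omega)=\frac{1-(\lambda+\sqrt\gamma)\omega}{1-\lambda\omega}$. We replace the coordinate $a$ by $\xi=e(\lambda)$, that is,
$$\tau a=\frac{\xi\,(1-q\lambda)}{(1-\bar q\lambda)(1+\sqrt\gamma\lambda\xi)}. \tag{B.6}$$
Pairing a sequence with $(\lambda^t)_t$ evaluates its generating function at $\lambda$, and $\Lambda(\lambda)=-g$. Hence
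$$\|u\|^2=\tau+2g\xi+\|\Lambda e\|^2. \tag{B.7}$$

Let $h(q)=\lim_{\xi\to0}\|\Lambda e\|^2/(\tau\xi^2)$. The constant coefficient of $\Lambda e$ is $a$, so $h\ge c/\tau^3$. Cauchy–Schwarz gives $h\ge g^2/\tau^2$. Using the first bound for $\gamma\le3/4$ and the second otherwise, we get $h\ge c$.

As $(\gamma,\zeta)\to(\frac12,1)$, we have $|\Lambda|^2\to2$ on the unit circle. At $\xi=0$ there is an orthogonal decomposition
$$\frac e\xi=\frac{1-\lambda^2}{1-\lambda\omega}+\frac{(1-\lambda^2)(q-\bar q)}{1-\bar q\lambda}\cdot\frac{\omega-\lambda}{(1-\lambda\omega)(1-q\omega)} .$$
In this limit, therefore,
$$\tau h\to h_0(q):=1+\frac{(q-\bar q)^2}{2(1-\bar q\lambda)^2(1-q^2)}\quad\text{in }C^1(I). \tag{B.8}$$
The derivative $h_0'$ has the sign of $q-\bar q$.

**The input $v$.** Parametrize the $v$-row by $\alpha\in\mathbb R^2$, where $v_t=\tau^{-1/2}\alpha_1\lambda_+^t+\alpha_2\lambda_-^t$. At $\xi=0$ we have $\|v\|^2=\alpha^\top\Omega\alpha$ and $v_1=\ell^\top\alpha$, with
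$$\Omega=\begin{bmatrix}1&\frac{\sqrt{1-\lambda^2}}{1-\lambda q}\\[2pt] \frac{\sqrt{1-\lambda^2}}{1-\lambda q}&\frac1{1-q^2}\end{bmatrix}\succeq cI,\qquad\ell=\begin{bmatrix}\lambda\sqrt{1-\lambda^2}\\q\end{bmatrix}.$$
The largest value of $v_1^2/\|v\|^2$ is
$$b(q):=\ell^\top\Omega^{-1}\ell=\lambda^2(1-\lambda^2)+(1-q^2)(1-\lambda^2-\lambda q)^2. \tag{B.9}$$

On $I$, the derivative $b'$ has the sign of $2\lambda q^2-(1-\lambda^2)q-\lambda$. So for each $\lambda\in[\frac23,1]$, the function $b$ has exactly one critical point $q_\lambda$ in $I$, and it is an interior maximum. Since $2q_1^2-q_1-2=0$, we have $q_\lambda=\bar q$ at $(\gamma,\zeta)=(\frac12,1)$. This is the reason for the choice of $q_1$.

**Scaling.** Let $g_-=\max\{-g,0\}$, and define
$$\kappa=\theta_1\lambda^2\tau,\qquad D=g_-^2+\kappa^2b(q_\lambda).$$
The quantity $D$ will be the depth of the trap. We have $\tau\le\iota^2N$ and $g_-=O(\eta)$. For $\gamma\le\frac12-\eta$ we have $D\ge4\eta^2$, and otherwise (B.1) gives $D\ge c\tau^2/(\nu^2N)$. It follows that
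$$\theta^2\tau=o(1),\qquad D=o(\tau),\qquad\frac{\tau^2}{\nu N}=o(D),\qquad\theta\tau=O_\eta(\sqrt D). \tag{B.10}$$

Set
$$\hat\xi=\xi\sqrt{\tau/D},\qquad\hat\alpha=\alpha/\sqrt D,\qquad\hat g=g/\sqrt{\tau D},\qquad\hat\kappa=\kappa/\sqrt D .$$
For a large absolute constant $\bar C$, define the compact set of main gains
$$\mathcal B_\gamma=\{\,q\in I,\ \ 0<s\le1,\ \ \hat\xi\le\bar C,\ \ \|\hat\alpha\|\le\bar C\,\}.$$
Near this set, $(\hat\xi,q,\hat\alpha)$ are smooth coordinates, and the derivatives of the gain in them are polynomially bounded in $N$.

On $\mathcal B_\gamma$ we have $\xi=o(1)$ and $s\xi\asymp\tau/(\nu N)$. Thus (B.6) and (B.10) give
$$s\hat\xi\,(1+|\hat g|)=o(1),\qquad\partial_{\hat\xi}s^2=-(2+o(1))\,s^2/\hat\xi,\qquad\partial_qs^2=O(s^2). \tag{B.11}$$

**Lemma B.2.** *On $\mathcal B_\gamma$, the function $\Psi=(F-\tau)/D$ has the form*
$$\Psi=2\hat g\hat\xi+h\hat\xi^2+\hat\alpha^\top\Omega\hat\alpha-2\hat\kappa\,\ell^\top\hat\alpha+s^2V+R,$$
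$$V=m_1\hat\alpha_2^2+m_2\hat\xi^2+R'\ge0 .$$
*Here $h,m_1,m_2$ are functions of $q$ that are bounded in $C^1$, and $m_1\ge c$. The remainders $R,R'$ and their first derivatives in $(\hat\xi,q,\hat\alpha)$ are $o(1)$.*

*Proof.* Call a scalar or $\ell_2$-valued function of $(\xi,q)\in[0,c]\times I$ *regular* if it and its derivatives of each fixed order are bounded by absolute constants. On $\mathcal B_\gamma$, a regular function differs from its value at $\xi=0$ by $o(1)$ in $C^1$, because $\partial_{\hat\xi}=\sqrt{D/\tau}\,\partial_\xi$. All estimates below hold in this $C^1$ sense.

By (B.6), $\tau a/\xi$ is regular. Since $\lambda-q\ge1$, so are the spectral projectors and the quotients $(\lambda_+-\lambda)/a$ and $(\lambda_--q)/a$. The sequences $(\lambda_-^t)_t$ and $(\tau^{-1/2}\lambda_+^t)_t$ are then regular. For the latter, each derivative contributes a factor $O(t/\tau)$, and $1-\lambda_+^2\ge1/(2\tau)$.

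*The first summand of $F$.* The sequence $u/\sqrt\tau$ is regular, so (B.7) gives
$$\|u\|^2=\tau+D\big(2\hat g\hat\xi+h\hat\xi^2+o(1)\big).$$
Similarly, $\|v\|^2=D(\hat\alpha^\top\Omega\hat\alpha+o(1))$ and $v_1=\sqrt D(\ell^\top\hat\alpha+o(1))$. The components $y=Y/N$ and $w=\nu aW$ contribute $O(\tau/N^2+\nu^2D)=o(D)$.

Up to $o(1)$, the only nonzero component of $\phi_1/\sqrt\tau$ is $-\tau^{-1/2}(\lambda^t)_t$. Hence $\langle\phi_1,S^2\phi_1\rangle=\tau(\lambda^2+o(1))$, and the $\theta_1$ term equals $-2D(\hat\kappa\ell^\top\hat\alpha+o(1))$. The $\theta_2$ term is $O(\theta^2\tau D)=o(D)$.

*The second summand of $F$.* Define $V\ge0$ by writing this summand as $s^2DV$. The response $\phi_2/s$ starts from $(Y,W)=(0,1)$. Its $y$, $w$ and $u$ components are $a\sqrt\tau$ times regular sequences, and therefore $\sqrt D\hat\xi$ times regular sequences. They give the term $m_2\hat\xi^2$.

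Its $v$-component is obtained from that of $\phi_1$ by multiplying the coefficient of $\lambda_\pm^t$ by $(\lambda_\pm-\lambda-\sqrt\gamma a)/\sqrt\gamma$. This gives the term $m_1\hat\alpha_2^2$, with $m_1=(\lambda-q)^2/(\gamma(1-q^2))$. The $\theta_1$ and $\theta_2$ terms contribute $O(\theta\sqrt\tau)=o(1)$ to $V$. ∎

### B.4 The trap persists: Proof of Theorem 3a

Define
$$\mathfrak m(\gamma)=\iota\,\big(|\gamma-\gamma_\times|+N^{-1/2}\big)\,(1-\gamma\zeta^2).$$
Call a schedule *fine* if $\gamma_{t+1}-\gamma_t\le\mathfrak m(\gamma_t)$ whenever $\gamma_{t+1}\ge0.45$. On $[0,1]$ we have $1/N\le\mathfrak m\le\iota$, so the schedules of Theorem 3a are fine.

**Lemma B.3.** *There is an absolute constant $c_0>0$ such that:*

*a) $\Psi\ge-1+c_0$ on the boundary of $\mathcal B_\gamma$.*

*b) If the partial derivatives of $\Psi$ are $o(1)$ at a point of $\mathcal B_\gamma$, then $\Psi=-1+o(1)$ there.*

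*c) If in addition $\gamma\le\gamma'\le\min\{1,\gamma+\mathfrak m(\gamma)\}$, the same gain lies in $\mathcal B_{\gamma'}$ and has $\Psi=-1+o(1)$ at $\gamma'$.*

*Proof.* Let
$$\Theta(q)=\frac{\hat g_-^2}{h(q)}+\hat\kappa^2b(q)=\frac{g_-^2}D\cdot\frac1{\tau h(q)}+\Big(1-\frac{g_-^2}D\Big)\frac{b(q)}{b(q_\lambda)} .$$
Take any sequence of instances along which the $o(1)$ terms tend to zero, and pass to a subsequence on which $\lambda$ and $g_-^2/D$ converge. If the latter limit is positive, then $\gamma\to\frac12$. In that case (B.8) applies, and $1/h_0$ and $b$ peak at the same point.

In either case, $\Theta$ converges in $C^1(I)$ to a function whose only critical point is the interior point $q_\lambda$, where it attains its maximum $1$. This has two consequences:

- At the endpoints of $I$, $\Theta\le1-c$.
- If $\Theta'(q)=o(1)$, then $q=q_\lambda+o(1)$ and $\Theta(q)=1+o(1)$.

**a)** Dropping $s^2V$ and minimizing over $\hat\xi\ge0$ and $\hat\alpha$ gives $\Psi\ge-\Theta(q)-o(1)$. This handles the endpoints of $I$. If $\hat\xi=\bar C$ or $\|\hat\alpha\|=\bar C$, then $\Psi\ge0$, because $\hat g\ge-1$, $\hat\kappa\le C$, $h\ge c$ and $\Omega\succeq cI$.

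On the face $s=1$, (B.11) gives
$$\Psi\ge\min_{\hat\alpha}\big(\hat\alpha^\top\Omega\hat\alpha+m_1\hat\alpha_2^2-2\hat\kappa\ell^\top\hat\alpha\big)-o(1).$$
By (B.9), $b(q)>\lambda^2(1-\lambda^2)$, so the second entry of $\Omega^{-1}\ell$ is nonzero on the compact set $[\frac23,1]\times I$. The minimum is therefore at least $-(1-c)\hat\kappa^2b(q)\ge-(1-c)$.

**b)** By Lemma B.2 and (B.11), the $\hat\xi$-derivative gives
$$\hat g+h\hat\xi=(1+o(1))\,s^2V/\hat\xi+o(1). \tag{B.12}$$
Multiplying by $s\hat\xi$ and using (B.11), we get $s^3V=o(1)$. Since $V$ is bounded, $s^2V=o(1)$, and hence $s\hat\alpha_2=o(1)$.

Because $V\ge0$, equation (B.12) now gives both $\hat g+h\hat\xi\ge-o(1)$ and $\hat\xi(\hat g+h\hat\xi)=o(1)$. Considering each sign of $\hat g$, we conclude that
$$h\hat\xi=\hat g_-+o(1),\qquad2\hat g\hat\xi+h\hat\xi^2=-\hat g_-^2/h+o(1).$$

The $\hat\alpha$-derivative gives $\hat\alpha=\hat\kappa\,\Omega^{-1}\ell+o(1)$. Hence $\Psi=-\Theta(q)+o(1)$. Finally, the $q$-derivative equals
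$$h'\hat\xi^2-\hat\kappa^2b'(q)+o(1)=-\Theta'(q)+o(1).$$
Thus $\Theta'(q)=o(1)$, which proves b).

**c)** We have $\gamma'-\gamma\le\iota/\tau$, so $\tau'/\tau=1+o(1)$. The definition of $\mathfrak m$ and (B.10) give
$$|g'-g|\le o(|g|)+C\iota\tau N^{-1/2}=o(|g|+\sqrt D),$$
$$|\kappa'-\kappa|\le o(\kappa)+C\iota\theta\tau=o(\sqrt D).$$
Therefore $D'/D=1+o(1)$.

Changing the discount only rescales the closed-loop matrix. So $a$, $s$, $\tau^{-1/2}\alpha_1$ and $\alpha_2$ are unchanged, and $\hat\xi$, $q$, $\hat\alpha$ and $\hat g\hat\xi$ move by $o(1)$. By the values found in b), the gain lies in $\mathcal B_{\gamma'}$ when $\bar C$ is large.

Each term in Lemma B.2 then moves by $o(1)$. For $h\hat\xi^2$, note that either $\hat\xi=o(1)$, or $g<0$ and (B.8) applies at both discounts. ∎

Now consider a run with a fine schedule. Its first discount above $\frac12-3\eta$ is at most $\frac12-2\eta$. By Lemma B.1 and $D\ge4\eta^2$, that stage ends in $\mathcal B_{\gamma_t}$.

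Suppose that a stage ends in $\mathcal B_{\gamma_t}$. By Lemma B.3b and c, the next stage starts in $\mathcal B_{\gamma_{t+1}}$ with $\Psi=-1+o(1)$. At that point $\mathcal Q\le1$, and $\mathcal Q\ge0$ always. So (R1) allows $\Psi$ to rise by at most $2/(N^2D)=o(1)$ along the path. By Lemma B.3a, the path cannot reach the boundary, and this stage also ends in the trap.

By induction, the main gain of $\widehat K$ lies in $\mathcal B_1$. At $\gamma=1$ we have $g>0$, $\xi>0$ and $\tau\ge\iota^2N/2$. Thus (B.7) gives $J_{\rm lin}(\widehat K\mid1)\ge N^2\tau$, and Lemma B.3b gives $J_{\rm nl}(\widehat K\mid1)\ge(1-o(1))N^2\tau$. Fixing $\eta$ and $\iota$ small enough proves (4.1) for every fine schedule. ∎

### B.5 Forcing a fine schedule: Proof of Theorem 3b

Define a grid by $\bar\gamma_0=0.4$ and $\bar\gamma_{i+1}=\bar\gamma_i+\delta_i$, where $\delta_i=\mathfrak m(\bar\gamma_i)/100$. Stop at the first index with $1-1/\bar\gamma_i\ge\delta_i$. For each grid point, replace one idle state by a scalar system with its own input:
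$$x_{(i)}^+=\bar\gamma_i^{-1/2}\big(x_{(i)}+\delta_iu_{(i)}\big).$$

The function $\mathfrak m$ is $O(\iota)$-Lipschitz. Comparison with $\int\mathfrak m^{-1}$ shows that there are $O(\iota^{-1}\log N)$ new states. Their total cost under deadbeat control is
$$\sum_i(1+\delta_i^{-2})\le C\int_{0.4}^1\mathfrak m^{-3}\le C\iota^{-3}(N+\iota^4N^2)=o(N^2).$$
The bounds on ${\rm tr}[P_\star]$ and $M$, and the value of $\rho(A)$, are therefore unchanged.

Flipping the sign of $(x_{(i)},u_{(i)})$ preserves the dynamics, the cost and the initial distribution. An exact run from $K_0=0$ thus remains block diagonal. The cost is a sum over blocks, and within a stage each block's cost decreases separately. Sections B.1–B.4 consequently apply to the original block, and it remains to show that the schedule is fine.

At the end of a stage with discount $\gamma$, take the least $i$ with $\Delta:=1-\gamma/\bar\gamma_i\ge\delta_i$. In block $i$, the zero gain costs $1/\Delta$. By (R2) and Theorem 1, the current gain $k$ costs at most $2/\Delta$. Hence
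$$\frac{1+k^2}{\Delta+2\delta_i|k|}\le\frac{1+k^2}{1-(1-\Delta)(1+\delta_ik)^2}\le\frac2\Delta ,$$
which gives $|k|\le5$.

The cost at the next discount $\gamma'$ is finite, so
$$\gamma'<\bar\gamma_i(1-5\delta_i)^{-2}\le\bar\gamma_i+20\delta_i .$$
If $i=0$, then $\gamma'<0.45$. Otherwise, minimality gives $0<\bar\gamma_i-\gamma\le3\delta_{i-1}$. The Lipschitz bound then gives $\delta_{i-1},\delta_i\le\mathfrak m(\gamma)/50$, and so $\gamma'-\gamma\le\mathfrak m(\gamma)$. ∎

### B.6 Loss of the region of attraction: Proof of Proposition 4.1

Let $v_{\max}=\vartheta\sqrt d\,N^{3/2}$. Obtain $\widetilde G$ by adding $N^{-5/2}\max\{|v|-v_{\max},0\}^2$ to $y^+$. This raises the smoothness constant by at most $2N^{-5/2}$, which the constant in Theorem 3 absorbs.

**a)** At $\gamma=1$, the proof of Lemma B.3b gives $\hat\alpha=(0,-1/\sqrt2)+o(1)$. So the returned controller has $v=k_1Y+k_2W$, with $|k_2|\le C|k_1|$ and $k_1^2\asymp D\ge cN$.

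Start with all states other than $(y,w)$ equal to zero. Suppose that $Y\ge C_1\vartheta\sqrt d\,N$ and $|W|\le c_1Y$, where $C_1$ is a large constant and $c_1$ a small one. Then $|v|\ge|k_1|Y/2\ge2v_{\max}$, and
$$Y^+\ge\tfrac1{16}N^{-3/2}k_1^2Y^2-CY\ge(c\vartheta\sqrt N-C)\,Y,\qquad|W^+|\le2Y .$$
For large $N$, both conditions persist and $Y$ at least doubles at each step. The trajectory from $y_0=C_1\vartheta\sqrt d=C_1\vartheta r$ and $w_0=0$ therefore diverges.

**b)** By Sections B.2–B.5, (R3) and (B.4), along the run we have $\|\Phi\|^2\le C\iota^2N^3\le N^3/8$, with $C$ independent of $\iota$. Since $\theta^2\iota^2N=o(1)$, equation (B.2) gives $\|z\|\le2\|\Phi x_0\|$. The added term can therefore act only if
$$\|\Phi x_0\|^2\ge2\vartheta^2d\,\|\Phi\|^2 .$$

For $\vartheta=1$ this is impossible, even for nearby gains. The costs and gradients of the two systems then agree along the run.

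In general, Jensen's inequality and comparison with Gaussian moments give
$$\mathbb E\exp\Big(\frac{\|\Phi x_0\|^2}{4\|\Phi\|^2}\Big)\le\mathbb Ee^{y_0^2/4}\le\sqrt2 .$$
Markov's inequality bounds the probability of the event above by $\sqrt2\,e^{-\vartheta^2d/2}$. ∎
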